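\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Rk}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lw}{\widetilde\ell_{\mathrm{wc}}}
\newcommand{\lo}{\widetilde\ell_{\mathrm{ow}}}
\newcommand{\Pt}{\widetilde\Phi_{\mathrm{tail}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Bayes}{Bayes}
\DeclareMathOperator{\conv}{conv}

\title{A Dichotomy for Convex Surrogates in\\ Adversarially Robust Learning-to-Defer}
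\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On clean inputs, classification with deferral always has a Bayes-consistent convex surrogate. We determine when this remains true under adversarial perturbations. For any finite table of costs without redundant actions, such a surrogate exists in every dimension if and only if two conditions hold: the sublevel sets of the costs have the Helly property, and they are all directed cuts in one orientation of the graph of neighboring Bayes actions. Both conditions can be tested in polynomial time. When they hold, one explicit surrogate satisfies a linear excess-risk bound with constant one and no minimizability gap. When either fails, a single distribution defeats every convex surrogate, whatever its output dimension and decoder, and computing the optimal robust risk is NP-hard. For Learning-to-Defer, convex consistency is possible exactly when there is one expert and either there are two classes or deferring never costs more than half of an error. For the outcome-wise loss used in earlier work, it is impossible for all numbers of classes and experts.
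\end{abstract}

\section{INTRODUCTION}

A \emph{Learning-to-Defer} (L2D) system either answers a query itself or passes it to an expert \citep{madras}. On clean inputs, the theory of training such systems is well developed. For any number of classes and experts, there are convex surrogates whose minimization recovers the optimal policy \citep{mozannar,verma,mao}.

An attacker who perturbs the input can change both the answer and the agent who gives it. \citet{onestage} formulate this problem for one-stage L2D, where prediction and allocation are learned together. They replace the worst-case deferral loss by an outcome-wise upper bound and train with a convex surrogate. Their consistency bounds contain minimizability gaps. For adversarial losses these gaps need not vanish, even over all measurable functions, because one perturbed input can be reached from many clean inputs. The question that motivates their work therefore remains: \emph{is there a convex objective whose minimization yields the optimal robust deferral policy?}

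We answer this question for every finite table of costs without redundant actions. The answer depends on two combinatorial properties of the table, which we call the \emph{Helly property} and \emph{orientability}. We make three contributions.

\begin{enumerate}
\item If either property fails, no convex surrogate is consistent, even with a decoder chosen with full knowledge of the distribution (Theorem~\ref{thm:neg}). Computing the optimal robust risk of a finite sample is then NP-hard (Theorem~\ref{thm:np}).
\item If both hold, an explicit convex surrogate bounds the robust excess risk by its own excess risk, for every distribution, norm and radius (Theorem~\ref{thm:pos}).
\item With $K$ classes and $J$ experts, both hold exactly when $J=1$ and either $K=2$ or the cost of deferring is at most $1/2$ (Theorem~\ref{thm:l2d}). The outcome-wise loss has no consistent convex surrogate even in these cases (Theorem~\ref{thm:ow}).
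\end{enumerate}

Thus robust classification with three or more classes has no consistent convex surrogate, adding one cheap expert creates one, and adding a second expert removes it again.

\section{RELATED WORK}

\textbf{Consistency in L2D.}
Without attacks, every finite loss has a consistent convex surrogate of sufficiently large output dimension \citep{ramaswamy16}. \citet{mozannar}, \citet{verma} and \citet{mao} give such surrogates for deferral. The value $1/2$ also appears in the analysis of hinge losses for abstention \citep{bartlett,ramaswamy15}. There it limits particular surrogates, whereas here it decides whether any exists. Robust deferral was introduced by \citet{twostage,onestage}, and \citet{shah} study adversarial calibration for binary classifiers with a reject option.

\textbf{Adversarial consistency.}
Under attack, calibration does not imply consistency \citep{awasthi}. For two classes and the sign decoder, convex margin losses are inconsistent \citep{meunier}, the consistent margin losses have been characterized \citep{frank23}, and surrogate risk bounds are available \citep{frank25}. That negative result depends on the decoder: a coarea formula gives an exact convex relaxation of the binary problem when the threshold may vary \citep{bungert}. For three or more classes, the relaxation to randomized classifiers can be inexact \citep{trillos,dai,gnecco}. These results concern particular surrogates. To our knowledge, no earlier work identifies the cost structures for which some convex surrogate is adversarially consistent.

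\textbf{Discrete convexity.}
Several of our ideas come from combinatorial optimization. \citet{thapper} prove that a finite-valued constraint language is either solved by its basic linear relaxation or NP-hard. Their criterion is the existence of a random symmetric binary operation that does not increase average cost. Our Lemma~\ref{lem:round} constructs an object of this kind, and our hardness proof also reduces from Max-Cut. Their theorem does not describe which languages in a given family meet the criterion. For minimum $0$-extension, that description is due to \citet{karzanov} and \citet{hirai}; see \citet{mizutani} for directed metrics. It too combines a median condition with an orientation condition, although it concerns sums of distances rather than worst-case costs. The use of symmetric instances against relaxations follows \citet{vondrak}. Our passage to two quantiles is a form of the half-integrality of \citet{nemhauser}, and the role of one cheap expert parallels that of the central label in $k$-submodularity \citep{huber}.

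\section{PRELIMINARIES}

\paragraph{Task and data.}
Let $\A$ be a finite set of at least two actions, and let $\C$ be a finite set of cost functions $c:\A\to\R_+$. An example is a pair $(x,c)$ drawn from a distribution $\D$ on $\R^d\times\C$. A \emph{policy} is a Borel map $h:\R^d\to\A$. For weights $\lambda\in\R_+^{\C}$, write
\[
\ip{\lambda}{a}=\sum_{c\in\C}\lambda_c\,c(a),
\qquad
\Bayes(\lambda)=\operatorname*{arg\,min}_{a\in\A}\ip{\lambda}{a}.
\]
We assume throughout that $\C$ is \emph{non-redundant}: each action is the only element of $\Bayes(\lambda)$ for some $\lambda$. This is a standard assumption in the theory of surrogates \citep{finocchiaro}.

\paragraph{Classification L2D.}
The actions are $K\ge2$ classes and $J\ge1$ experts. A label $y$ and expert answers $m_1,\dots,m_J$ determine the cost function
\begin{equation}\label{eq:l2d}
c(k)=\one\{k\ne y\}\quad(k\le K),
\qquad
c(K+j)=\alpha_j\one\{m_j\ne y\}+\beta_j,
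\end{equation}
where $\alpha_j>0$, $\beta_j\ge0$ and $\alpha_j+\beta_j\le1$. The set $\C$ consists of all these functions. Non-redundancy says that each expert is sometimes worth consulting:
\begin{equation}\label{eq:useful}
\beta_j<1-1/K
\quad\text{and}\quad
\beta_j<\alpha_i+\beta_i
\qquad\text{for all }i,j.
\end{equation}
As in \citet{onestage}, the attack does not change the experts' answers.

\paragraph{Robustness.}
Fix a norm and a radius $\gamma>0$, and let $B(x)$ be the closed ball of radius $\gamma$ around $x$. The \emph{worst-case loss} and the \emph{outcome-wise loss} are
\[
\lw(h,x,c)=\max_{a\in h(B(x))}c(a),
\qquad
\lo(h,x,c)=\sum_{a\in h(B(x))}c(a).
\]
The first is what an optimal attacker makes the system pay. The second is the upper bound adopted by \citet{onestage}. For a loss $\ell$, let $\Rk_\ell(h)$ be its expectation under $\D$, and let $\Rk_\ell^B$ be the infimum over policies. Suprema of Borel functions over balls are universally measurable, so these expectations are defined.

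\begin{definition}[Consistent Convex Surrogate]\label{def:convex}
A \emph{convex surrogate} consists of a convex subset $V$ of a real vector space, a nonempty convex set $\mathcal U$ of scores $u:\R^d\to V$, and a loss $\Phi(u,x,c)\in[0,\infty]$ that is convex in $u$ and universally measurable in $x$. We require invariance under reflection of the input space: for $u\in\mathcal U$, the score $\check u(x)=u(-x)$ belongs to $\mathcal U$, and $\Phi(\check u,-x,c)=\Phi(u,x,c)$.

The surrogate is \emph{consistent} for $\ell$ if, for every $\D$ and every sequence with $\Rk_\Phi(u_n)\to\Rk_\Phi^*:=\inf_{\mathcal U}\Rk_\Phi$, there are decoders $\psi_n:V\to\A$ such that the maps $\psi_n\circ u_n$ are policies and $\Rk_\ell(\psi_n\circ u_n)\to\Rk_\ell^B$.
\end{definition}

Every loss computed from $c$, the clean score $u(x)$ and the set of attacked scores $u(B(x))$ is invariant under reflection. The definition therefore covers adversarial training and penalties on the variation of the scores, at any training radius. It allows any output dimension, and the decoder may depend on both $\D$ and $u_n$.

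\section{ATTACKING CONVEX SURROGATES}

\subsection{Two Obstructions}

A \emph{level} of $c$ is a value $t\in c(\A)$. Its \emph{sublevel set} is $U(c,t)=\{a:c(a)\le t\}$. A policy has worst-case loss at most $t$ on $(x,c)$ exactly when it maps $B(x)$ into $U(c,t)$.

\begin{definition}[Helly Property]
The set $\C$ is \emph{Helly} if every family of pairwise intersecting sublevel sets has a common action.
\end{definition}

Two distinct actions are \emph{neighbors} if $\{a,b\}=\Bayes(\lambda)$ for some $\lambda$. These pairs are the edges of the \emph{neighbor graph} on $\A$, which records the decision boundaries of the clean problem.

\begin{definition}[Orientability]
The set $\C$ is \emph{orientable} if the neighbor graph has an orientation in which every sublevel set $U$ is a directed cut: the edges between $U$ and $\A\setminus U$ either all leave $U$ or all enter $U$.
\end{definition}

For rational costs, both properties can be tested in time polynomial in the size of the table. Neighbors are found by linear programming, and orientability is then a system of parity equations. By the triple criterion of \citet{berge}, a set family is Helly if and only if, for any three points, the sets containing at least two of them have a common point. Here this says that for any three actions, some action costs at most their median under every $c\in\C$.

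\subsection{Impossibility Results}

\begin{theorem}[Inconsistency of All Convex Surrogates]\label{thm:neg}
There is an absolute constant $d_0\ge2$ such that the following holds for every norm on $\R^d$ and every $\gamma>0$. Suppose that $\C$ is not orientable and $d\ge2$, or that $\C$ is not Helly and $d\ge d_0$. Then there are a finitely supported distribution and $\delta>0$ such that every convex surrogate has a minimizing sequence $(u_n)$ with
\[
\Rk_{\lw}(\psi\circ u_n)\ \ge\ \Rk^B_{\lw}+\delta
\qquad\text{for all }n\text{ and all decoders }\psi.
\]
\end{theorem}

The proof is in Appendix~\ref{app:neg}. Each obstruction yields a ring of overlapping balls, symmetric about the origin, on which an optimal policy must act differently at some pair of opposite points. Averaging a score with its reflection does not increase a convex risk. The averaged score takes equal values at opposite points, so no decoder can tell them apart.

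\begin{theorem}[Outcome-wise Loss]\label{thm:ow}
If $|\A|\ge3$ and $d\ge d_0$, the conclusion of Theorem~\ref{thm:neg} holds for $\lo$, with no further condition on $\C$.
\end{theorem}

The proof is in Appendix~\ref{app:ow}.

\begin{remark}
Every L2D problem has at least three actions. The logistic classification surrogates of \citet{onestage}, including the smooth one used in their experiments, satisfy Definition~\ref{def:convex}. Theorem~\ref{thm:ow} shows that they are not Bayes-consistent for the outcome-wise loss, and that no other convex surrogate can be.
\end{remark}

\section{DEFENDING WITH A CONVEX SURROGATE}

\subsection{The Surrogate}

A cost is the integral of the indicators that it exceeds each threshold. We relax each indicator separately.

\begin{definition}[Adversarial Tail Surrogate]
For a Borel map $p$ from $\R^d$ to the simplex $\Delta_\A$, let
\[
\Pt(p,x,c)=\int_0^\infty\ \sup_{x'\in B(x)}\ \sum_{a:\,c(a)>t}p(x')_a\ dt.
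\]
\end{definition}

The integral is a finite sum with one inner maximization for each gap between consecutive levels of $c$. It is convex in $p$. It equals $\lw(h,x,c)$ when $p$ is the one-hot encoding of a policy $h$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Excess-Risk Bound without Minimizability Gaps]\label{thm:pos}
Let $\C$ be Helly and orientable. There is a random decoder $\psi:\Delta_\A\to\A$, whose law depends only on $\C$, such that for every dimension, norm and radius, and all $p$, $x$ and $c$,
\begin{equation}\label{eq:pointwise}
\E_\psi\,\lw(\psi\circ p,x,c)\le\Pt(p,x,c).
\end{equation}
Consequently, for every distribution, $\Rk^*_{\Pt}=\Rk^B_{\lw}$ and
\[
\E_\psi\Big[\Rk_{\lw}(\psi\circ p)-\Rk^B_{\lw}\Big]\ \le\ \Rk_{\Pt}(p)-\Rk^*_{\Pt}.
\]
\end{theorem}

We construct the decoder in Appendix~\ref{app:pos}. It is drawn once and revealed to the attacker, so the deployed policy is deterministic. The decoder first summarizes a score by an interval of levels for each cost function. A martingale then shrinks all intervals together, until the orientation can be used to choose an endpoint of each. The Helly property supplies one action that meets all the chosen levels.

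Theorems~\ref{thm:neg} and~\ref{thm:pos} together give our main result.

\begin{corollary}[Dichotomy]\label{cor:main}
Let $\C$ be finite and non-redundant. For every $d\ge d_0$, every norm on $\R^d$ and every $\gamma>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] some convex surrogate is consistent for $\lw$;
\item[(ii)] the tail surrogate is consistent for $\lw$;
\item[(iii)] $\C$ is Helly and orientable.
\end{enumerate}
\end{corollary}

\paragraph{Computational cost.}
The same conditions govern algorithms that do not use convexity. We prove the next theorem in Appendix~\ref{app:np}.

\begin{theorem}[Complexity of the Robust Bayes Risk]\label{thm:np}
Fix $\C$ with rational costs. Consider computing $\Rk^B_{\lw}$ from a rational radius and a finitely supported rational distribution in Euclidean space, with the dimension part of the input. This problem is solvable in polynomial time if $\C$ is Helly and orientable, and is NP-hard otherwise.
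\end{theorem}

\section{APPLICATIONS}

\subsection{Classification with Deferral}

\begin{theorem}[Convex Consistency in Robust L2D]\label{thm:l2d}
Consider the costs \eqref{eq:l2d} under \eqref{eq:useful}, any norm on $\R^d$ with $d\ge2$, and any $\gamma>0$. A consistent convex surrogate for $\lw$ exists if and only if
\[
J=1\qquad\text{and}\qquad\big(K=2\ \text{ or }\ \alpha_1+\beta_1\le\tfrac12\big).
\]
In every other case, a distribution on twelve coplanar inputs defeats all convex surrogates.
\end{theorem}

In the positive cases, the surrogate and decoder have a simple form. If $e$ is the realized cost of deferring, then
\begin{equation}\label{eq:one}
\Pt=e\sup_{x'\in B(x)}\big(1-p(x')_y\big)+(1-e)\sup_{x'\in B(x)}\sum_{k\le K,\,k\ne y}p(x')_k.
\end{equation}

\begin{proposition}[Decoders for One Expert]\label{prop:one}
Let $J=1$ and draw $\theta$ uniformly from $(0,1)$. Each of the following decoders satisfies \eqref{eq:pointwise}.
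\begin{enumerate}
\item[(a)] If $K=2$: predict $1$ when $p_1>\theta$, predict $2$ when $p_2>1-\theta$, and defer otherwise.
\item[(b)] If $\alpha_1+\beta_1\le1/2$: predict $k$ when $p_k-\sum_{i\le K,\,i\ne k}p_i>\theta$, and defer if there is no such $k$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:l2d}.

\subsection{Other Cost Structures}

\paragraph{Multiclass classification.}
The $0$--$1$ loss with $K\ge3$ is Helly but not orientable. Its neighbor graph is complete, and every vertex would have to be a source or a sink.

\paragraph{Multi-label classification.}
The Hamming loss on $\{0,1\}^2$ is orientable but not Helly. Its neighbor graph is a $4$-cycle, which we orient from even to odd vertices. The four Hamming balls of radius one meet pairwise but have no common point. Hence neither condition implies the other.

\paragraph{Ordinal and hierarchical prediction.}
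Let labels and actions be the vertices of a tree, with the graph distance as cost. The neighbor graph is the tree. Sublevel sets are subtrees, so they are Helly. Orienting all edges from one side of the bipartition to the other makes every ball a directed cut. Theorem~\ref{thm:pos} therefore applies for any number of labels.

\section{CONCLUSION}

Two checkable properties of the cost table decide whether a robust decision problem has a consistent convex surrogate, and one surrogate works whenever any does. For deferral, this settles the question for all numbers of classes and experts and all fees under which each expert is useful. The results concern population risks with exact inner maximization. They do not classify continuous action sets or tables with redundant actions, and we have not optimized $d_0$.

\appendix
\section{Appendix}

\subsection{Definitions and Lemmas}

\begin{lemma}[Bayes Sets]\label{lem:bayes}
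\begin{enumerate}
\item[(a)] Every set $\Bayes(\lambda)$ induces a connected subgraph of the neighbor graph. In particular, the neighbor graph is connected.
\item[(b)] For distinct actions $a,b$, some strictly positive $\mu$ satisfies $\ip\mu a=\ip\mu b=1$.
\item[(c)] Every neighbor pair equals $\Bayes(\lambda)$ for a strictly positive $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By non-redundancy, the vectors $(c(a))_{c\in\C}$ are distinct and are exactly the vertices of the pointed polyhedron $\conv\{(c(a))_{c}:a\in\A\}+\R_+^{\C}$. Its bounded edges join neighbors. The set $\Bayes(\lambda)$ is the vertex set of a face, and the vertices of a face are connected by its bounded edges. This proves (a), with $\lambda=0$ giving the whole graph.

Non-redundancy gives $c,c'$ with $c(a)<c(b)$ and $c'(a)>c'(b)$. Start from the all-ones vector, increase the weight of $c$ or $c'$ until $a$ and $b$ tie, and rescale. This proves (b). Adding a small multiple of $\mu$ to a weight vector with Bayes set $\{a,b\}$ proves (c).
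\end{proof}

\paragraph{Networks.}
A \emph{network} has finitely many \emph{sites} and a family of \emph{cells}, each consisting of two or three sites. Sites in a common cell are \emph{adjacent}. We require that every site lie in a cell, that two cells share at most one site, that the three-site cells be disjoint, and that any three pairwise adjacent sites form a cell.

Each site $v$ has a weight $w_v\in\R_+^\C$. A \emph{labeling} assigns an action to every cell. Site $v$ \emph{sees} the set $S_v$ of labels of its cells and pays $\sum_c w_v(c)\max_{a\in S_v}c(a)$. The cost of the labeling is the total payment. For the outcome-wise loss, replace the maximum by a sum. The rest of this subsection applies to both losses.

Points $(x_v)$ \emph{realize} the network if the balls $B(x_v)$ of non-adjacent sites are disjoint and the balls of each cell have a common point. The associated distribution puts mass $w_v(c)/W$ on $(x_v,c)$, where $W$ is the total weight.

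\begin{lemma}[Networks as Distributions]\label{lem:network}
The Bayes risk of a realized network is its minimum labeling cost divided by $W$. Suppose also that $v\mapsto\bar v$ is an involution of the network that fixes no cell, and that $x_{\bar v}=-x_v$. Then every even policy has risk at least the minimum cost of an invariant labeling, divided by $W$.
\end{lemma}

\begin{proof}
Choose a common point of the balls of each cell. Evaluating a policy at these points gives a labeling whose cost is at most $W$ times its risk. In the symmetric case, choose opposite points for opposite cells. An even policy then gives an invariant labeling.

Conversely, take a labeling. If a point lies in at least two balls, the corresponding sites are pairwise adjacent and so lie in a unique cell. Give the point the label of that cell. If a point lies only in $B(x_v)$, give it a fixed element of $S_v$. Use any fixed action elsewhere. This policy maps each $B(x_v)$ into $S_v$.
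\end{proof}

\paragraph{Switches and links.}
A \emph{switch} for a neighbor pair $E=\{a,b\}$ is a site of weight $M\lambda+\xi$. Here $\lambda$ is strictly positive with $\Bayes(\lambda)=E$, the vector $\xi\in\R^\C$ is arbitrary, and $M$ is large. Under the weight $\lambda$, seeing $\{a\}$ and seeing $\{b\}$ cost the same. Every other nonempty set costs strictly more. For $\{a,b\}$ this holds because $c(b)>c(a)$ for some $c$. Call a labeling \emph{proper} if every switch sees a single action of its pair. For large $M$, every improper labeling costs more than every proper one. We identify the two actions with states $\sigma=\pm1$. The choice of $\xi$ adds any desired multiple of $\sigma$ to the cost, up to a constant.

A \emph{link} from $E$ to $E'$ is a weighted piece of network attached by one two-site cell to a switch for $E$, and by another to a switch for $E'$. Its \emph{table} $T(\sigma,\sigma')$ is the least total payment of its own sites when these two cells carry $\sigma$ and $\sigma'$. Write
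\[
T(\sigma,\sigma')=T_0+T_1\sigma+T_2\sigma'+\kappa\,\sigma\sigma'.
\]
In a network of switches joined by links, we choose the vectors $\xi$ to cancel all linear terms, and then take $M$ large. The least cost of a proper labeling with given switch states is then
\begin{equation}\label{eq:ising}
\text{constant}+\sum_{\text{links}}\kappa\,\sigma\sigma'.
\end{equation}

A \emph{frustrated cycle} is a cyclic sequence of $n\ge2$ neighbor pairs joined by links with $\prod_{i=1}^n(-\kappa_i)<0$. Its \emph{double} is the ring that traverses this sequence twice. The half-turn $v\mapsto\bar v$ is a weight-preserving involution of the double that fixes no cell.

\begin{lemma}[Frustration Defeats Convexity]\label{lem:frustration}
Suppose that the double of a frustrated cycle has a realization with $x_{\bar v}=-x_v$. Then the associated distribution satisfies the conclusion of Theorem~\ref{thm:neg} for the loss under consideration.
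\end{lemma}

\begin{proof}
A link attains its minimum in \eqref{eq:ising} when $\sigma\sigma'=\operatorname{sign}(-\kappa)$. Around the double, the product of these signs is $+1$, so all links can attain their minima at once. Invariant states cannot achieve this, because the product over half of the ring is $-1$. Hence every invariant labeling is strictly suboptimal. There are finitely many labelings, so Lemma~\ref{lem:network} gives $\delta>0$ such that every even policy has excess risk at least $\delta$.

The distribution is invariant under $x\mapsto-x$. Every convex surrogate therefore satisfies $\Rk_\Phi(\check u)=\Rk_\Phi(u)$ and $\Rk_\Phi((u+\check u)/2)\le\Rk_\Phi(u)$. It thus has a minimizing sequence of even scores, and any decoder turns an even score into an even policy.
\end{proof}

\begin{lemma}[Realizations]\label{lem:realize}
\begin{enumerate}
\item[(a)] For $n\ge2$, a cycle of $4n$ sites can be realized in any normed space of dimension at least two, by coplanar points with $x_{\bar v}=-x_v$.
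\item[(b)] Every network has a Euclidean realization with integer coordinates and a rational radius, computable in polynomial time.
\item[(c)] The double of a frustrated cycle has a realization with $x_{\bar v}=-x_v$ in every normed space whose dimension exceeds a bound depending only on the number of sites.
\end{enumerate}
In (a) and (c), the radius is arbitrary.
\end{lemma}

\begin{proof}
(a) Work in a two-dimensional subspace, and let $e$ be an extreme point of its unit ball. By continuity, some unit vector $f$ satisfies $\|e+f\|=\|e-f\|$. This common value exceeds $1$, since $e$ is extreme and is the midpoint of $e\pm f$. For integers $i\ge j\ge1$,
\[
\|ie\pm jf\|\ \ge\ i\|e\pm f\|-(i-j)\ >\ j\ \ge\ 1,
\]
and the case $j\ge i\ge1$ is symmetric. Thus $\pm e$ and $\pm f$ are the only nonzero lattice vectors of norm at most $1$. Take the $4n$ boundary points of $\{ie+jf:0\le i,j\le n\}$, center them at the origin, and scale by $2\gamma$.

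(b) Partition the sites into \emph{clusters}: the three-site cells and the remaining singletons. Use one coordinate for each cluster and one for each two-site cell. Let $N_v$ be the set of coordinates of the two-site cells containing $v$, padded with private coordinates so that all $N_v$ have the same size $q$. With $g(v)$ the cluster of $v$, put
\[
x_v=(q+1)e_{g(v)}+\sum_{k\in N_v}e_k,
\qquad
\Lambda=2(q+1)^2+2q.
\]
Sites in different clusters have squared distance $\Lambda-2$ if they are adjacent and $\Lambda$ otherwise. Choose a rational $\gamma$ with $\Lambda-2<4\gamma^2<\Lambda$. Since $q<\gamma^2$, the point $(q+1)e_g$ is interior to all balls of cluster $g$.

(c) The half-turn pairs up the coordinates in (b). Identify each pair with opposite signs, setting $e_{\bar k}=-e_k$. Then $x_{\bar v}=-x_v$. Every site is at graph distance at least four from its image. Hence the norms, the distances between adjacent sites in different clusters, and the distances from sites to their cluster points are unchanged. Non-adjacent sites have inner product at most zero, so their squared distance is at least $\Lambda$.

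All required inequalities are strict, so they survive a linear map of sufficiently small distortion. By the theorem of \citet{dvoretzky}, for each $k$ and $\varepsilon>0$, every normed space of sufficiently large dimension contains a subspace that is $(1+\varepsilon)$-isomorphic to $\ell_2^k$. Map the points into this subspace and rescale to the desired radius.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

By Lemmas~\ref{lem:frustration} and~\ref{lem:realize}, it suffices to construct suitable frustrated cycles.

\paragraph{Failure of orientability.}
Orienting a neighbor pair means choosing one of its actions as the head, that is, choosing a state. Orientability requires that whenever two pairs cross the same sublevel set, their chosen actions lie on the same side of it. Each requirement is an equation $\sigma_E\sigma_{E'}=\pm1$. If this system is unsolvable, it contains a cycle of $n\ge2$ equations whose right-hand sides have product $-1$.

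Consider one of these equations, coming from $U(c,t)$. Write $E=\{a,b\}$ and $E'=\{a',b'\}$, with $c(a),c(a')\le t<c(b),c(b')$. Let the link be a single site with unit weight on $c$. Its table is the larger of the two costs that it sees, so
\[
T(a,b')+T(b,a')-T(a,a')-T(b,b')
=\min\{c(b),c(b')\}-\max\{c(a),c(a')\}>0.
\]
Thus $\operatorname{sign}(-\kappa)$ is the right-hand side of the equation, and these links form a frustrated cycle. Its double is a cycle of $4n$ sites, to which Lemma~\ref{lem:realize}(a) applies.

\paragraph{Failure of the Helly property.}
Sublevel sets of one cost function are nested, and $U(c,\max c)=\A$. Hence there are levels $(t_c)_{c\in\C}$ whose sublevel sets meet pairwise but have no common action. Choose such a vector of levels that is coordinatewise maximal. At least three of its sets are proper subsets of $\A$. Call three of them $U_i=U(c_i,t_i)$, for $i=1,2,3$, and let $t_i^+$ be the next level of $c_i$. By maximality, there is an action $a_i$ with
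\[
c_i(a_i)=t_i^+,
\qquad
c(a_i)\le t_c\quad\text{for all }c\ne c_i.
\]
By Lemma~\ref{lem:bayes}(a), some neighbor pair $E_i$ crosses $U_i$. Let its state $+1$ be the action inside $U_i$.

To \emph{pin} an action $a$ to a site, attach a new site through a two-site cell. Give the new site a very large multiple of a weight vector with Bayes set $\{a\}$. Every minimizing labeling then puts $a$ on that cell.

The link from $E_i$ to $E_k$ has a three-site cell $\{X_i,X_k,Z\}$, with the following attachments and weights.
\begin{itemize}
\item For $j\in\{i,k\}$, the site $X_j$ is attached to the switch for $E_j$. It has weight $1/(t_j^+-t_j)$ on $c_j$ and no other weight. An action of $c_j$-cost $t_j$ is pinned to it.
\item The site $Z$ has a large weight on every cost function. Both $a_i$ and $a_k$ are pinned to it.
\end{itemize}
Choose the weight of $Z$ first and the weights of the pins afterwards. In a minimizing labeling, the label $z$ of the three-site cell then satisfies $c(z)\le\max\{c(a_i),c(a_k)\}$ for all $c$, and $Z$ pays a constant. In particular, $z\in U(c,t_c)$ for all $c\ne c_i,c_k$. So $z$ cannot lie in both $U_i$ and $U_k$. On the other hand, $z=a_k\in U_i$ and $z=a_i\in U_k$ are both allowed.

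Since $c_j(z)\le t_j^+$, the payment of $X_j$ in switch state $\sigma_j$ is
\[
\frac{\max\{t_j,c_j(\sigma_j)\}}{t_j^+-t_j}+\one\{\sigma_j=+1,\ z\notin U_j\}.
\]
Minimizing over $z$ gives a table equal to $\one\{\sigma_i=\sigma_k=+1\}$ plus terms depending on at most one state. Hence $\kappa=1/4$. The three links joining $E_1,E_2,E_3$ in a triangle form a frustrated cycle. Its size does not depend on $\C$, so Lemma~\ref{lem:realize}(c) applies above an absolute dimension. \qed

\subsection{Proof of Theorem~\ref{thm:ow}}\label{app:ow}

The neighbor graph is connected and has at least three vertices. It therefore has edges $E=\{a,e\}$ and $E'=\{b,e\}$ with $a\ne b$. Take a strictly positive $\mu$ with $\ip\mu a=\ip\mu b=1$. By non-redundancy, $\ip\mu z>0$ for every action $z$. We join $E$ and $E'$ by two links.

The first is a single site of weight $\mu$. Its outcome-wise table is
\[
\ip\mu\sigma+\ip\mu{\sigma'}-\ip\mu e\,\one\{\sigma=\sigma'=e\}.
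\]
The second has a three-site cell $\{X,X',Z\}$. The sites $X$ and $X'$ have weight $\mu$ and are attached to the two switches. The weight of $Z$ is a large multiple of $\mu$, and $a$ and $b$ are pinned to it. This forces the label $z$ of the three-site cell into $\{a,b\}$. Up to a constant, the table is
\[
\ip\mu\sigma+\ip\mu{\sigma'}+\min_{z\in\{a,b\}}\big(\one\{z\ne\sigma\}+\one\{z\ne\sigma'\}\big)
=\ip\mu\sigma+\ip\mu{\sigma'}+1+\one\{\sigma=\sigma'=e\}.
\]
The two coefficients $\kappa$ have opposite signs, so the links form a frustrated cycle of bounded size. Apply Lemmas~\ref{lem:realize}(c) and~\ref{lem:frustration}, taking $d_0$ large enough for this construction as well. \qed

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Fix an orientation in which all sublevel sets are directed cuts. A \emph{step} of $c$ is the gap between a level $t<\max c$ and the next level. Color it $+$ if the edges of the cut leave $U(c,t)$, and $-$ if they enter it. The cut is nonempty because the neighbor graph is connected. A level is a \emph{turn} if the steps just below and just above it exist and have different colors.

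Levels $t$ of $c$ and $t'$ of $c'$ are \emph{compatible}, written $t\sim t'$, if $U(c,t)\cap U(c',t')\ne\emptyset$. Equivalently, $t'\ge\phi(t)$, where
\[
\phi(t)=\min\{c'(a):c(a)\le t\}.
\]
Raising either level preserves compatibility.

\paragraph{The trade-off between two costs.}
Fix $c,c'$ and let $Q=\conv\{(c(a),c'(a)):a\in\A\}+\R_+^2$. The coordinatewise minimal points of $Q$ form the graph of a convex, strictly decreasing, piecewise linear function $g$, possibly on a one-point domain. Let $(z_0,z_0'),\dots,(z_n,z_n')$ be all the points $(c(a),c'(a))$ on this graph, with $z_0<\dots<z_n$. Then $z_0=\min c$ and $z_n'=\min c'$. For levels in $[z_0,z_n]$ we have $\phi\ge g$, with equality at each $z_k$. Also, $\phi(t)>\min c'$ if and only if $t<z_n$.

\begin{lemma}[Colors along a Trade-off]\label{lem:colors}
For $1\le k\le n$, all steps of $c$ in $[z_{k-1},z_k]$ have one color, and all steps of $c'$ in $[z'_k,z'_{k-1}]$ have the other. Consequently, every turn of $c$ in $(z_0,z_n)$ is one of the $z_k$, and $g$ maps these turns bijectively onto the turns of $c'$ in $(z'_n,z'_0)$.
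\end{lemma}

\begin{proof}
The two consecutive points lie on a bounded edge of $Q$. The actions that map to this edge form a set $\Bayes(\lambda)$ with $\lambda$ supported on $\{c,c'\}$. This set contains actions of $c$-cost $z_{k-1}$ and $z_k$, and none of intermediate $c$-cost. By Lemma~\ref{lem:bayes}(a), it contains neighbors $a,b$ with $c(a)\le z_{k-1}$ and $c(b)\ge z_k$. Then $c'(a)\ge z'_{k-1}$ and $c'(b)\le z'_k$.

The edge $\{a,b\}$ crosses the cuts of all the steps in question. The sublevel sets of $c$ contain $a$, and those of $c'$ contain $b$. This proves the first statement. It follows that neither interval has a turn in its interior, and that for $0<k<n$, the level $z_k$ is a turn exactly when $z'_k$ is.
\end{proof}

An \emph{interval} is a triple $I=(c,s,t)$, where $s\le t$ are levels of $c$. Intervals $I=(c,s,t)$ and $I'=(c',s',t')$ are \emph{cross-compatible} if $s\sim t'$ and $t\sim s'$.

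\begin{lemma}[Simultaneous Rounding]\label{lem:round}
There is a random map $\rho$ that assigns a level of $c$ to each interval $(c,s,t)$ and has the following properties:
\begin{enumerate}
\item[(a)] cross-compatible intervals always receive compatible levels;
\item[(b)] $\E\,\rho(c,s,t)\le(s+t)/2$;
\item[(c)] $\rho(c,s,t)$ is nondecreasing in $s$ and in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a random shrinking map.}
Let $N(I)$ be the number of turns strictly inside $I$. If $N(I)\ge1$, let $\tau_-\le\tau_+$ be the lowest and highest of them, and put
\[
L_I=\tau_--s>0,\qquad R_I=t-\tau_+>0.
\]
Let $\varepsilon>0$ be the least of the numbers $L_I/(L_I+R_I)$ and $R_I/(L_I+R_I)$ over all such intervals, and let $N_0=\max_IN(I)$. If $N_0=0$, go directly to Step~4. Otherwise define
\[
P_I^{\uparrow}=\varepsilon^{N_0-N(I)}\frac{R_I}{L_I+R_I},
\qquad
P_I^{\downarrow}=\varepsilon^{N_0-N(I)}\frac{L_I}{L_I+R_I}.
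\]
Draw one uniform variable $\zeta\in(0,1)$, shared by all intervals. Raise $s$ to $\tau_-$ if $\zeta\le P_I^{\uparrow}$, and lower $t$ to $\tau_+$ if $\zeta\le P_I^{\downarrow}$. Leave intervals with $N(I)=0$ unchanged. Since $P_I^{\uparrow}L_I=P_I^{\downarrow}R_I$, the expected midpoint of each interval is unchanged.

\emph{Step 2: shrinking preserves cross-compatibility.}
Let $I$ and $I'$ be cross-compatible. By symmetry, it suffices to compare the new top of $I$ with the new bottom of $I'$. A problem can arise only if $t$ is lowered to $\tau_+$ and $\phi(\tau_+)>s'$. In this case we show that
\begin{equation}\label{eq:key}
N(I')\ge N(I),\qquad \tau'_-=\phi(\tau_+),\qquad P_I^{\downarrow}\le P_{I'}^{\uparrow}.
\end{equation}
It follows that $s'$ is raised to $\phi(\tau_+)$ whenever $t$ is lowered, as required.

Since $\phi(\tau_+)>\min c'$, we have $\tau_+<z_n$. By Lemma~\ref{lem:colors}, each turn $\tau$ inside $I$ corresponds to a turn $g(\tau)=\phi(\tau)$ of $c'$. Moreover,
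\[
s'<g(\tau_+)\le g(\tau)<g(s)\le\phi(s)\le t'.
\]
These turns lie strictly inside $I'$, so $N(I')\ge N(I)$.

Suppose that $c'$ had a turn in $(s',g(\tau_+))$. By Lemma~\ref{lem:colors}, it would equal $g(\tau)=\phi(\tau)$ for a turn $\tau>\tau_+$ of $c$. Since $\phi(\tau)>s'\ge\phi(t)$, we would have $\tau<t$, contradicting the definition of $\tau_+$. Hence $\tau'_-=g(\tau_+)=\phi(\tau_+)$.

If $N(I')>N(I)$, then
\[
P_{I'}^{\uparrow}\ge\varepsilon^{N_0-N(I')+1}\ge\varepsilon^{N_0-N(I)}\ge P_I^{\downarrow}.
\]
If $N(I')=N(I)$, then $g$ matches all the interior turns, so $\tau'_+=g(\tau_-)$. Take supporting lines of $Q$ at $(\tau_-,g(\tau_-))$ and $(\tau_+,g(\tau_+))$, using the same line if $\tau_-=\tau_+$. By convexity, their slopes $-\nu_-$ and $-\nu_+$ satisfy $\nu_-\ge\nu_+>0$. Cross-compatibility puts $(s,t')$ and $(t,s')$ in $Q$, so
\[
R_{I'}=t'-g(\tau_-)\ge\nu_-L_I,
\qquad
L_{I'}=g(\tau_+)-s'\le\nu_+R_I.
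\]
Thus $L_IL_{I'}\le R_IR_{I'}$, which is equivalent to $L_I/(L_I+R_I)\le R_{I'}/(L_{I'}+R_{I'})$. This completes the proof of \eqref{eq:key}.

\emph{Step 3: iteration.}
Compose independent copies of the shrinking map. An interval with an interior turn loses one in each round with probability bounded away from zero. There are finitely many intervals, so almost surely all their images have no interior turn after finitely many rounds. Each midpoint is a bounded martingale, so its final expectation equals its initial value. Cross-compatibility holds throughout by Step~2.

\emph{Step 4: choosing endpoints.}
All steps of a remaining nondegenerate interval have one color. Toss one fair coin. On heads, send the $+$ intervals to their tops and the $-$ intervals to their bottoms. On tails, do the reverse. Send degenerate intervals to their only level. The expected level of each interval is its midpoint.

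Take two remaining cross-compatible intervals. If $s\sim s'$, all choices of endpoints are compatible. Otherwise $s<t$ and $s'<\phi(s)\le t'$. Then $s\in[z_{k-1},z_k)$ for some $k$, and $z'_k<g(s)\le\phi(s)\le z'_{k-1}$. The step of $c$ just above $s$ lies in both $I$ and $[z_{k-1},z_k]$. The step of $c'$ just below $\phi(s)$ lies in both $I'$ and $[z'_k,z'_{k-1}]$. By Lemma~\ref{lem:colors}, the two intervals have opposite colors. One of them is therefore sent to its top, and the chosen levels are compatible.

\emph{Step 5: monotonicity.}
We have constructed a map $\rho_0$ with properties (a) and (b). Put
\[
\rho(c,s,t)=\min\{\rho_0(c,\tilde s,\tilde t):\ \tilde s\ge s,\ \tilde t\ge t,\ \tilde s\le\tilde t\},
\]
where $\tilde s,\tilde t$ range over levels of $c$. Then $\rho\le\rho_0$ and (c) holds. Raising endpoints preserves cross-compatibility, so (a) still holds.
\end{proof}

\paragraph{The decoder.}
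For $\pi\in\Delta_\A$ and $r\in(0,1)$, define the quantile
\[
q_c(\pi,r)=\min\{t\in c(\A):\pi(U(c,t))>r\}.
\]
Draw $\theta$ uniformly from $(0,1/2)$, independently of $\rho$, and let
\[
I_c(\pi)=\big(c,\ q_c(\pi,\theta),\ q_c(\pi,1-\theta)\big).
\]
Two sets whose $\pi$-masses exceed $\theta$ and $1-\theta$ must meet. Hence the intervals $I_c(\pi)$, for $c\in\C$, are pairwise cross-compatible. By Lemma~\ref{lem:round}(a) and the Helly property, some action $a$ satisfies $c(a)\le\rho(I_c(\pi))$ for all $c$. Let $\psi(\pi)$ be the first such action in a fixed order. This map is Borel.

\paragraph{The risk bound.}
Fix $p,x,c$, and let $\bar q(r)=\max_{x'\in B(x)}q_c(p(x'),r)$. By Lemma~\ref{lem:round}(c),
\[
\lw(\psi\circ p,x,c)\le\rho\big(c,\bar q(\theta),\bar q(1-\theta)\big).
\]
By Lemma~\ref{lem:round}(b), the expectation of the right side is at most $\int_0^1\bar q(r)\,dr$. For $t\ge0$, we have $\bar q(r)>t$ exactly when some $x'\in B(x)$ satisfies $\sum_{a:c(a)>t}p(x')_a\ge1-r$. The set of such $r$ has measure $\sup_{x'\in B(x)}\sum_{a:c(a)>t}p(x')_a$. Integrating over $t$ gives $\int_0^1\bar q(r)\,dr=\Pt(p,x,c)$, which proves \eqref{eq:pointwise}.

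Taking expectations under $\D$ gives
\[
\Rk^B_{\lw}\le\E_\psi\,\Rk_{\lw}(\psi\circ p)\le\Rk_{\Pt}(p).
\]
One-hot scores give $\Rk^*_{\Pt}\le\Rk^B_{\lw}$. The two optimal values are therefore equal, and subtracting this value proves the excess-risk bound. \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

\paragraph{Tractable case.}
Let the examples be $(x_i,c_i)$, with masses $w_i$. Consider the linear program that chooses a probability distribution $\nu_i$ on the levels of each $c_i$ and minimizes $\sum_iw_i\,\E_{t\sim\nu_i}[t]$, subject to
\[
\nu_i([0,t])+\nu_k([0,t'])\le1
\quad\text{whenever }\|x_i-x_k\|_2\le2\gamma\text{ and }U(c_i,t)\cap U(c_k,t')=\emptyset.
\]
It has polynomial size. Point masses at the worst-case losses of any policy are feasible, so its value is at most $\Rk^B_{\lw}$.

Conversely, take a feasible solution. Form the interval between the $\theta$- and $(1-\theta)$-quantiles of each $\nu_i$, as in Appendix~\ref{app:pos}. Examples with intersecting balls have cross-compatible intervals. Applying $\rho$ gives levels $t_i$ that are compatible for all such pairs, with $\E\,t_i\le\E_{t\sim\nu_i}[t]$. At each input $x'$, the Helly property gives an action in all sets $U(c_i,t_i)$ with $x'\in B(x_i)$. Choosing the first such action defines a policy of risk at most $\sum_iw_it_i$. The value of the program is therefore $\Rk^B_{\lw}$.

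\paragraph{Hard case.}
Appendix~\ref{app:neg} gives a frustrated cycle $E_1,\dots,E_n$. Its weights can be chosen rational, and we rescale each link so that $|\kappa_i|=1$. Cut the cycle open at $E_1$ to obtain a chain between two switches for $E_1$. After minimizing over its interior states, the chain contributes $-n$ to \eqref{eq:ising} if its end states differ, and $-n+2$ if they agree.

Given a graph without isolated vertices, place a switch for $E_1$ at each vertex and a copy of this chain along each edge. The minimum labeling cost is a computable constant minus twice the size of a maximum cut. The vectors $\xi$ and the number $M$ can be chosen of polynomial size. Lemmas~\ref{lem:realize}(b) and~\ref{lem:network} now reduce unweighted Max-Cut, which is NP-hard \citep{garey}, to computing the Bayes risk. \qed

\subsection{Proofs of Theorem~\ref{thm:l2d} and Proposition~\ref{prop:one}}\label{app:l2d}

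\begin{proof}[Proof of Theorem~\ref{thm:l2d}]
Suppose that three actions are pairwise neighbors and that each is separated from the other two by a sublevel set. Each would have to be a source or a sink of their triangle, which is impossible. The three parity equations give a frustrated cycle with $n=3$ in Appendix~\ref{app:neg}, and hence a counterexample on twelve coplanar points. We find such a triangle in both negative cases.

\emph{Case $J\ge2$.}
Class $1$ is a neighbor of each expert $j$. To see this, make expert $j$ always right and the others always wrong. Draw the label from $(1-s)\,\mathrm{Unif}+s\,\delta_1$, where $s\in(0,1]$ solves $(1-s)(1-1/K)=\beta_j$. By \eqref{eq:useful}, exactly these two actions are optimal.

Experts $1$ and $2$ are also neighbors. Use uniform labels, choose their error rates so that both have expected cost $\max\{\beta_1,\beta_2\}$, and make all other experts always wrong.

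When $y=1$ and only expert $1$ is right, the level $\beta_1$ separates expert $2$ from class $1$ and expert $1$. Exchanging the experts separates expert $1$. When $y=2$ and both are right, the level $\max\{\beta_1,\beta_2\}$ separates class $1$ from both experts.

\emph{Case $J=1$, $K\ge3$, $\alpha_1+\beta_1>1/2$.}
Any two classes are neighbors: give each probability $1/2$ and make the expert always wrong. Each singleton $\{y\}$ is a sublevel set. Any three classes therefore form the required triangle.

\emph{Case $J=1$, $K=2$.}
Order the actions as class $1$, expert, class $2$. Every cost function is monotone in this order, so sublevel sets are initial or final segments. They are Helly, and they are directed cuts when edges follow the order. Theorem~\ref{thm:pos} applies.

\emph{Case $J=1$, $\alpha_1+\beta_1\le1/2$.}
Of any two classes, one has expected cost at least $1/2$ and so is no better than the expert. Hence no two classes are neighbors, and the neighbor graph is a star centered at the expert. The only possible sublevel sets are $\{y\}$, $\{y,K+1\}$ and $\A$. They are subtrees of the star, so they are Helly. They are directed cuts when all edges point away from the center. Theorem~\ref{thm:pos} applies.
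\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $S_1$ and $S_2$ be the two suprema in \eqref{eq:one}. Let $F_1$ be the event that the decoded policy takes an action other than $y$ somewhere in $B(x)$. Let $F_2$ be the event that it predicts a wrong class there. The worst-case loss is $e\one_{F_1}+(1-e)\one_{F_2}$.

In (a), $\Pr(F_1)=S_1$ and $\Pr(F_2)=S_2$, which gives \eqref{eq:pointwise} with equality.

In (b), the margin $p_y-\sum_{i\le K,\,i\ne y}p_i$ is at least $1-S_1-S_2$ throughout the ball. The margin of any other class is at most the negative of the margin of $y$. Put $z=\max\{0,S_1+S_2-1\}$, so that $z\le S_2$. Then $\Pr(F_1)\le S_1+S_2-z$ and $\Pr(F_2)\le z$. Since $e\le1/2$, the expected loss is at most
\[
eS_1+eS_2+(1-2e)z\ \le\ eS_1+(1-e)S_2.\qedhere
\]
\end{proof}

\end{document}
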